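# THE MAXIMUM LOCAL PARTIAL LIKELIHOOD ESTIMATOR NEAR A ZERO OF THE COUNTING PROCESS INTENSITY FUNCTION

Claude

*Autonomous unpublished manuscript*

*Abstract:* The maximum local partial likelihood estimator of a counting process intensity function is asymptotically normal where the intensity is positive. We find its limit distribution when the window contains a zero of a smooth intensity, of order $k$ not exceeding the degree of the local polynomial. The exposure is assumed to stabilize, and the window to contain many events without oversmoothing. At the zero, the estimator of the $\nu$th derivative is asymptotically normal if and only if $2\nu+1\ge k$. The lower derivatives are estimated at rates free of the bandwidth, with limits given by a maximization problem for a Poisson process. For undersmoothing bandwidths, we determine exactly where near the zero the sandwich variance estimator yields a standard normal statistic. For a Poisson process with a simple zero at the time origin and a bandwidth of suitable order, the estimator converges at the rate $(n\log n)^{-1/2}$ and is locally asymptotically minimax, including the constant.

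*Key words and phrases:* Counting process, intensity function, local asymptotic minimaxity, local likelihood, nonregular estimation, Poisson limit, sandwich estimator, stable law.

## 1. Introduction

Intensity functions need not be positive. The hazard rate of a failure that requires two successive stages starts from zero, and a periodic arrival rate may fall to zero once in each cycle. Distribution theory for intensity smoothers, however, has mostly been developed at points of positive intensity. Ramlau-Hansen (1983) treated the kernel estimator. Nielsen and Tanggaard (2001) and Chen et al. (2008) studied local polynomial estimators that are linear in the counting process. Local likelihood was developed for hazard rates by Hjort (1993), and for densities by Hjort and Jones (1996) and Loader (1996). Chen (2011) introduced the maximum local partial likelihood estimator (MLPLE), which fits a polynomial to the intensity itself. Assuming a positive intensity, he proved its asymptotic normality, justified a sandwich variance estimator, and noted its asymptotic equivalence with the linear estimator.

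Near a zero, the nonparametric results known to us concern rates. Patschkowski and Rohde (2016) obtained improved rates in regions of low density for smoothness up to two. Ray and Schmidt-Hieber (2016) allowed higher smoothness under a flatness condition, in a white noise version of the Poisson model. Their Theorem 3 also gives a lower bound of order $(n\log n)^{-1/2}$ for the boundary value of a linear function that nearly vanishes at the boundary. Limit laws are known in parametric problems. Woodroofe (1972) found the rate $(n\log n)^{-1/2}$ for the location of a density that vanishes linearly. Ibragimov and Has'minskii (1981, Chapter VI) and Dachian (2011) obtained Poisson limits when the location of a singularity is estimated. Battey, McCullagh and Xiang (2024) related the boundary behavior of an estimated mixing weight to the sign of a stable variable.

In this paper we ask what the MLPLE does when its window contains a zero. Its score differs from the linear estimating function in that each event is divided by the fitted polynomial. At a point of positive intensity this divisor is asymptotically constant over the window. Near a zero it gives very large weight to a few events, and the equivalence with the linear estimator breaks down.

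We show that, for a zero of order $k$ at most the degree of the fit, the coefficients of the fitted polynomial split into asymptotically independent groups. Those of order below $(k-1)/2$ are determined by the events nearest to the zero and have a non-normal limit. Those of higher order are normal; for even $k$, they behave like a fit whose degree has been lowered by $k/2$. For odd $k$ one coefficient lies in between. It is normal, gains a logarithmic factor, and has no asymptotic bias. The non-normal group affects inference well beyond the events that determine it, and we find the exact width of the affected region. For a simple zero at the origin in the Poisson model, we show that the rate in the lower bound of Ray and Schmidt-Hieber is attained nonparametrically, and that the MLPLE attains the best constant.

Section 2 recalls the estimator, and Section 3 defines the non-normal limit. The limit theorem and the behavior of the sandwich estimator are in Section 4. Efficiency is treated in Section 5, and Section 6 concludes. Two lemmas on the limit distribution are proved in the Appendix.

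## 2. The Model and the Estimator

Let $N$ be a counting process on $[0,1]$ with event times $T_i$ and intensity process $Y(s)\alpha(s)$. The exposure $Y$ is nonnegative and predictable, and the intensity function $\alpha\ge0$ is deterministic. Put $J=1\{Y>0\}$ and $K_b(x)=K(x/b)/b$, for a kernel $K$ and a bandwidth $b$. For estimation at $t$, the event $T_i$ receives the weight $W_i=K_b(T_i-t)J(T_i)/Y(T_i)$.

Up to an additive constant, the local log-partial likelihood of Chen (2011) is
$$
\ell(P)=\sum_{i:\,W_i>0}W_i\log P(T_i)-\int_0^1K_b(s-t)J(s)P(s)\,ds. \tag{2.1}
$$
Here $P$ ranges over the polynomials of degree at most $p$, and $\log x=-\infty$ for $x\le0$. If $\ell$ has a unique maximizer $\hat P$, the MLPLE of $\alpha^{(\nu)}(t)$ is $\hat\alpha^{(\nu)}(t)=\hat P^{(\nu)}(t)$, $0\le\nu\le p$. Otherwise we set all the statistics below to zero. Note that $\hat P$ has to be positive at the events only.

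With $\mathbf g(x)=(1,x,\dots,x^p/p!)^\top$ and $\mathbf x^{\otimes2}=\mathbf x\mathbf x^\top$, let
$$
\mathbf I_e=\sum_iW_i^{\,e}\,\frac{\mathbf g(T_i-t)^{\otimes2}}{\hat P(T_i)^2},\qquad e=1,2.
$$
The sandwich estimator of the covariance matrix is $\mathbf I_1^{-1}\mathbf I_2\mathbf I_1^{-1}$. Indexing components from $0$, its $\nu$th diagonal element is
$$
\hat\sigma_\nu^2=\sum_i\Delta_i^2,\qquad \Delta_i=\frac{W_i\{\mathbf I_1^{-1}\mathbf g(T_i-t)\}_\nu}{\hat P(T_i)} .
$$
We study the studentized estimator, and the largest share of a single event in the estimated variance:
$$
Z_\nu=\frac{\hat\alpha^{(\nu)}(t)-\alpha^{(\nu)}(t)}{\hat\sigma_\nu},\qquad \rho_\nu=\frac{\max_i\Delta_i^2}{\sum_i\Delta_i^2}. \tag{2.2}
$$
The $\Delta_i$ are unchanged if $\ell$ is multiplied by a positive constant, or if the functional $P\mapsto P^{(\nu)}(t)$ is expressed in another basis of the polynomials.

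## 3. Definition of the Limit Distribution

Consider a zero $z\in[0,1)$ of order $k$. Let $\mathbb D=\mathbb R$ if $z>0$, in which case $k$ is even, and let $\mathbb D=[0,\infty)$ if $z=0$. Integrals in the variables $\xi$ and $x$ are always restricted to $\mathbb D$. Put $m=\lfloor k/2\rfloor$, so that $j<m$ is the same as $2j+1<k$.

Let $\Pi$ be a Poisson process on $\mathbb D$ with intensity $\xi^k$, and list its points $\xi_1,\xi_2,\dots$ by increasing modulus. For $\mathbf v\in\mathbb R^m$ write
$$
\mathbf h(\xi)=(1,\xi,\dots,\xi^{m-1})^\top,\qquad P_{\mathbf v}(\xi)=\xi^k+\mathbf v^\top\mathbf h(\xi),\qquad \boldsymbol\phi(\xi)=\xi^{-k}\mathbf h(\xi).
$$
With $\psi(x)=\log(1+x)-x$, define
$$
\mathbf s_0=\lim_{L\to\infty}\Big\{\sum_{|\xi_i|\le L}\boldsymbol\phi(\xi_i)-\int_{|\xi|\le L}\mathbf h(\xi)\,d\xi\Big\},\qquad
\Lambda(\mathbf v)=\mathbf v^\top\mathbf s_0+\sum_i\psi\{\mathbf v^\top\boldsymbol\phi(\xi_i)\}. \tag{3.1}
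$$
By Lemma A.1, almost surely $\Lambda$ is finite exactly on the open set $\mathcal O=\{\mathbf v:P_{\mathbf v}(\xi_i)>0\text{ for all }i\}$, and it has a unique maximizer $\mathbf V$. This maximizer is the only solution in $\mathcal O$ of
$$
\lim_{L\to\infty}\Big\{\sum_{|\xi_i|\le L}\frac{\mathbf h(\xi_i)}{P_{\mathbf v}(\xi_i)}-\int_{|\xi|\le L}\mathbf h(\xi)\,d\xi\Big\}=\mathbf 0. \tag{3.2}
$$
The associated observed information is
$$
\boldsymbol\Gamma=\sum_i\frac{\mathbf h(\xi_i)^{\otimes2}}{P_{\mathbf V}(\xi_i)^2}.
$$
The law of $(\mathbf V,\boldsymbol\Gamma)$ depends only on $k$ and $\mathbb D$. When $k=1$ we have $m=0$, and these objects are omitted from all formulas.

## 4. Properties of the Estimator

We consider a sequence of models indexed by $n$, with $\alpha$, $K$ and $p$ fixed. The exposure, the bandwidth and the point $t$ may depend on $n$. The following conditions are used.

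- **C1.** (Zero of finite order). The function $\alpha$ has $p+1$ continuous derivatives near $z\in[0,1)$, and $\alpha(s)\sim a(s-z)^k$ as $s\to z$, where $a>0$ and $1\le k\le p$.
- **C2.** (Stable exposure). Uniformly near $z$, $Y/n$ converges in probability to a deterministic function $y$ that is positive and continuous at $z$.
- **C3.** (Bandwidth). We have $nb^{k+1}\to\infty$ and $nb^{2p+3-k}\to\beta\in[0,\infty)$.
- **C4.** (Kernel). The kernel is bounded and nonnegative, vanishes outside $[-1,1]$, and is positive and continuous on $(-1,1)$.
- **C5.** (Zero inside the window). We have $\tau_n=(t-z)/b\to\tau\in(-1,1)$.

The first part of C3 makes the number of events in the window tend to infinity. The second keeps the bias from dominating, and implies $b\to0$. The events nearest to $z$ lie at a distance of order
$$
r=\{n\,a\,y(z)\}^{-1/(k+1)},
$$
and $B=b/r\to\infty$. Define
$$
\epsilon_j=\begin{cases}1,&2j+1<k,\\ (\log B)^{-1/2},&2j+1=k,\\ B^{(k-1)/2-j},&2j+1>k.\end{cases}
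$$
We call the index $j$ *singular*, *critical* or *regular* in these three cases. Let $Q$ be the Taylor polynomial of $\alpha$ at $z$ of degree $p$. We give a polynomial $P$ the coordinates $\mathbf u=(u_0,\dots,u_p)^\top$ defined by
$$
P(z+r\xi)=Q(z+r\xi)+ar^k\sum_{j=0}^pu_j\epsilon_j\xi^j. \tag{4.1}
$$
Write $\hat{\mathbf u}$ for the coordinates of $\hat P$, and $\hat{\boldsymbol\Omega}$ for the sandwich estimator in these coordinates.

Let $\kappa(x)=K(x-\tau)/K(-\tau)$. We define matrices $\mathbf A_1,\mathbf A_2$ and a vector $\boldsymbol\mu$, all indexed by $m,\dots,p$. For regular $i$ and $j$,
$$
(\mathbf A_e)_{ij}=\int x^{i+j-k}\kappa(x)^e\,dx,\qquad \mu_j=\mu_*\int x^{j+p+1-k}\kappa(x)\,dx,
$$
where $\mu_*=\{\beta y(z)/a\}^{1/2}\alpha^{(p+1)}(z)/(p+1)!$. If $k$ is odd, the index $m$ is critical. We then put $(\mathbf A_e)_{mm}=1$ and $\mu_m=0$, and let the rest of row and column $m$ be zero. Both matrices are positive definite.

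Throughout, $C$ denotes a positive constant that may change between occurrences, and $(\mathbf x;\mathbf x')$ denotes a stacked vector.

### 4.1. Limit distribution

**Theorem 4.1 (Limit distribution).** *Under C1–C5, $\ell$ has a unique maximizer with probability tending to one, and $(\hat{\mathbf u},\hat{\boldsymbol\Omega})\xrightarrow{d}(\mathbf U,\boldsymbol\Omega)$, where*
$$
\mathbf U=(\mathbf V;\ \mathbf A_1^{-1}\mathbf G),\qquad \boldsymbol\Omega=\operatorname{diag}(\boldsymbol\Gamma^{-1},\ \mathbf A_1^{-1}\mathbf A_2\mathbf A_1^{-1}),
$$
*and $\mathbf G\sim\mathcal N(\boldsymbol\mu,\mathbf A_2)$ is independent of $\Pi$.*

For $k\ge2$ the score cannot be linearized, since $\hat P/Q$ does not tend to one at the events nearest to $z$. We keep the exact contributions of these events and expand only the others. Combining point process convergence with concavity in this way follows Davis, Knight and Liu (1992); see also Hjort and Pollard (1993).

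**Proof of Theorem 4.1.** *Step 1: rescaling.* We use the variable $\xi=(s-z)/r$ on $\{\xi\in\mathbb D:|\xi|\le2B\}$, which contains the window for large $n$. Put
$$
\eta_n(\xi)=\frac{Y(s)}{ny(z)},\qquad q_n(\xi)=\frac{Q(s)}{ar^k\xi^k},\qquad \delta_n(\xi)=\frac{\alpha(s)}{Q(s)}-1 .
$$
By Taylor's formula and C3,
$$
q_n(Bx)\to1,\qquad B^{(k+1)/2}\delta_n(Bx)\to\mu_*x^{p+1-k},\qquad\text{uniformly in }|x|\le2. \tag{4.2}
$$
The rest of the proof uses $\alpha$ only through (4.2).

By C2 there are constants $e_n\to0$ such that $\sup|\eta_n-1|\le e_n$ with probability tending to one. On the predictable set where $|\eta_n-1|>e_n$, replace $Y$ by $ny(z)$, and replace the events of $N$ by those of an independent Poisson process with intensity $ny(z)\alpha$. The result is again a multiplicative intensity model, and it agrees with the original one on the window with probability tending to one. We may therefore assume that $|\eta_n-1|\le e_n$ surely.

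The rescaled events $\xi_{n1},\xi_{n2},\dots$, listed by increasing modulus, form a point process $\Pi_n$ with intensity
$$
\lambda_n(\xi)=\eta_nq_n(1+\delta_n)\xi^k=\{1+o(1)\}\xi^k .
$$
The $o(1)$ term is uniform in $\xi$ and in the sample point. Define $\kappa_n(x)=K(x-\tau_n)/K(-\tau)$ and
$$
w_n(\xi)=\frac{\kappa_n(\xi/B)}{\eta_n(\xi)},\qquad \boldsymbol\phi_n(\xi)=\Big(\frac{\epsilon_j\xi^{j-k}}{q_n(\xi)}\Big)_{j=0}^p .
$$
For $P$ as in (4.1), $P/Q=1+\mathbf u^\top\boldsymbol\phi_n$. Multiplying $\ell(P)-\ell(Q)$ by $nby(z)/K(-\tau)$ gives the concave function
$$
\Lambda_n(\mathbf u)=\mathbf u^\top\mathbf s_n+\sum_iw_n(\xi_{ni})\,\psi\{\mathbf u^\top\boldsymbol\phi_n(\xi_{ni})\}, \tag{4.3}
$$
where terms of zero weight are omitted and
$$
\mathbf s_n=\int w_n\boldsymbol\phi_n\,(d\Pi_n-\lambda_nd\xi)+\int\kappa_n(\xi/B)\,q_n\delta_n\xi^k\boldsymbol\phi_n\,d\xi. \tag{4.4}
$$
Component $j$ of the last integral equals
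$$
\epsilon_jB^{j-(k-1)/2}\int\kappa_n(x)\,x^j\,B^{(k+1)/2}\delta_n(Bx)\,dx .
$$
The leading factor is one for regular $j$ and tends to zero otherwise. By (4.2), the last term of (4.4) tends to $(\mathbf 0;\boldsymbol\mu)$.

*Step 2: near and far events.* Call $\xi$ *near* if $|\xi|\le\log B$, and *far* otherwise. The weights $w_n$ are bounded, and they tend to one uniformly on the near set. Also $\xi^k\boldsymbol\phi_n\to(\mathbf h;\mathbf 0)$ uniformly on bounded sets. For $1\le|\xi|\le2B$,
$$
\phi_{nj}(\xi)^2\lambda_n(\xi)\le
\begin{cases}C\xi^{-2},&j\text{ singular},\\ C(|\xi|\log B)^{-1},&j\text{ critical},\\ CB^{-1},&j\text{ regular}.\end{cases} \tag{4.5}
$$
It follows that, for $L\ge1$,
$$
\sup_{\rm far}\|\boldsymbol\phi_n\|\to0,\qquad \int_{L<|\xi|\le\log B}\|\boldsymbol\phi_n\|^2\lambda_n\,d\xi\le\frac CL+o(1). \tag{4.6}
$$
We claim that, uniformly in the sample point,
$$
\int_{\rm far}w_n^e\,\boldsymbol\phi_n^{\otimes2}\lambda_n\,d\xi\to\bar{\mathbf A}_e:=\operatorname{diag}(\mathbf 0,\mathbf A_e),\qquad e=1,2. \tag{4.7}
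$$
By (4.5) the diagonal entries are bounded, and the singular ones tend to zero. The Cauchy–Schwarz inequality then disposes of every entry with a singular index. Up to $o(1)$, any other entry equals
$$
\epsilon_i\epsilon_j\int_{\rm far}\kappa_n(\xi/B)^e\,\xi^{i+j-k}\,d\xi .
$$
If both indices are regular, the substitution $\xi=Bx$ gives the limit $(\mathbf A_e)_{ij}$. If exactly one is critical, the same substitution gives $O\{(\log B)^{-1/2}\}$. If both are critical, then $\mathbb D=[0,\infty)$ and the entry is $(\log B)^{-1}\int_{\log B}^{2B}\kappa_n(\xi/B)^e\xi^{-1}d\xi$. This tends to one, because $\kappa_n$ is bounded and $\kappa_n(x)\to1$ as $n\to\infty$ and $x\to0$. This proves (4.7).

Let $\mathbf A_{en}=\int_{\rm far}w_n^e\boldsymbol\phi_n^{\otimes2}d\Pi_n$. Its difference from the left side of (4.7) is a martingale integral with second moment at most $C\sup_{\rm far}\|\boldsymbol\phi_n\|^2$. Hence $\mathbf A_{en}\xrightarrow{P}\bar{\mathbf A}_e$.

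*Step 3: joint convergence.* Put $\mathbf G_n=\int_{\rm far}w_n\boldsymbol\phi_n(d\Pi_n-\lambda_nd\xi)$. Take a continuous function $f$ with compact support and $\boldsymbol\theta\in\mathbb R^{p+1}$, and let $H_n=f+w_n\boldsymbol\theta^\top\boldsymbol\phi_n1_{\rm far}$. For large $n$ the two summands have disjoint supports.

The variable $\exp\{\mathrm i\int H_nd\Pi_n-\int(e^{\mathrm iH_n}-1)\lambda_nd\xi\}$ is the terminal value of a stochastic exponential that is a bounded martingale for each $n$. Therefore
$$
E\exp\Big\{\mathrm i\int f\,d\Pi_n+\mathrm i\boldsymbol\theta^\top\mathbf G_n-\Psi_n\Big\}=1,
$$
where
$$
\Psi_n=\int(e^{\mathrm if}-1)\lambda_n\,d\xi+\int_{\rm far}(e^{\mathrm iH_n}-1-\mathrm iH_n)\lambda_n\,d\xi .
$$
By (4.6) and (4.7), $\Psi_n$ converges, uniformly in the sample point, to
$$
\int(e^{\mathrm if}-1)\xi^kd\xi-\tfrac12\boldsymbol\theta^\top\bar{\mathbf A}_2\boldsymbol\theta .
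$$
Thus $\Pi_n$, in the vague topology, and $\mathbf G_n$ converge jointly to $\Pi$ and an independent $\mathcal N(\mathbf 0,\bar{\mathbf A}_2)$ vector.

Let $\Phi_n$ be the sequence of the vectors $\boldsymbol\phi_n(\xi_{ni})$ over the near events, continued with zeros. Let $\Phi$ be the sequence of the vectors $(\boldsymbol\phi(\xi_i);\mathbf 0)$. We regard both as elements of the Hilbert space of square-summable sequences. Then
$$
(\Pi_n,\Phi_n,\mathbf s_n,\mathbf A_{1n},\mathbf A_{2n})\xrightarrow{d}\big(\Pi,\Phi,(\mathbf s_0;\mathbf G),\bar{\mathbf A}_1,\bar{\mathbf A}_2\big). \tag{4.8}
$$
To see this, first delete the range $L<|\xi|\le\log B$ from $\Phi_n$ and from the martingale integral in (4.4). Since $\Pi$ almost surely has no point at $0$ or $\pm L$, and no two points of equal modulus, the truncated variables converge jointly. Their limit is the right side of (4.8), with $\Phi$ and $\mathbf s_0$ restricted to $|\xi|\le L$. By (4.6), the deleted parts have second moments at most $C/L+o(1)$. By Lemma A.1, the restricted limits converge almost surely as $L\to\infty$. Theorem 3.2 of Billingsley (1999) now gives (4.8).

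*Step 4: maximization.* By Skorohod's representation we may assume that (4.8) holds almost surely. The remaining variables are carried along through their conditional distribution given the left side of (4.8).

Fix a compact subset of $\mathcal O\times\mathbb R^{p+1-m}$. On this set the numbers $1+\mathbf u^\top\boldsymbol\phi_n(\xi_{ni})$ are bounded away from zero and infinity, uniformly in $i$ and in large $n$. For near events this follows from $\Phi_n\to\Phi$, and for far events from (4.6).

In this range, $|\psi(x)-\psi(x')|\le C|x-x'|(|x|+|x'|)$. Together with $\Phi_n\to\Phi$ and the Cauchy–Schwarz inequality, this gives the limit of the near terms of (4.3). For the far terms, $\psi(x)=-\tfrac12x^2\{1+o(1)\}$ uniformly. Writing $\mathbf u=(\mathbf v;\mathbf v')$, we obtain, uniformly on the compact set,
$$
\Lambda_n(\mathbf u)\to\Lambda(\mathbf v)+\mathbf v'^\top\mathbf G-\tfrac12\mathbf v'^\top\mathbf A_1\mathbf v' . \tag{4.9}
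$$
The same division of the events gives, uniformly and for $e=1,2$,
$$
\sum_i\frac{w_n(\xi_{ni})^e\,\boldsymbol\phi_n(\xi_{ni})^{\otimes2}}{\{1+\mathbf u^\top\boldsymbol\phi_n(\xi_{ni})\}^2}\to\operatorname{diag}\Big(\sum_i\frac{\mathbf h(\xi_i)^{\otimes2}}{P_{\mathbf v}(\xi_i)^2},\ \mathbf A_e\Big). \tag{4.10}
$$

The limit in (4.9) has the unique maximizer $\mathbf U$. Take any small closed ball centered at $\mathbf U$. For large $n$, $\Lambda_n$ is larger at the center than anywhere on the boundary. By concavity its global maximum is attained, and only inside the ball. By (4.10) with $e=1$, it is strictly concave on the ball. So $\hat{\mathbf u}$ exists, is unique, and tends to $\mathbf U$.

At $\mathbf u=\hat{\mathbf u}$, the left side of (4.10) is $\mathbf I_e$ in the coordinates (4.1), apart from constants that cancel in the sandwich. Hence $\hat{\boldsymbol\Omega}\to\boldsymbol\Omega$. This completes the proof.

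### 4.2. Behavior at the zero

**Corollary 4.2.** *Assume C1–C4 and let $t=z$.*

*(a) If $2\nu+1<k$, then $\hat\alpha^{(\nu)}(z)/(\nu!\,ar^{k-\nu})\xrightarrow{d}V_\nu$, which is neither degenerate nor normal.*

*(b) If $2\nu+1=k$, then $\{ny(z)\log B/a\}^{1/2}\,\hat\alpha^{(\nu)}(z)/\nu!\xrightarrow{d}\mathcal N(0,1)$.*

*(c) If $2\nu+1>k$, then $\{ny(z)b^{2\nu+1-k}/a\}^{1/2}\{\hat\alpha^{(\nu)}(z)-\alpha^{(\nu)}(z)\}/\nu!$ converges in distribution to the normal variable $U_\nu$.*

*(d) If $k\le3$, then $\Pr\{\hat\alpha(z)<0\}\to k/(k+1)$.*

**Proof.** By (4.1), $\hat\alpha^{(\nu)}(z)-\alpha^{(\nu)}(z)=\nu!\,ar^{k-\nu}\epsilon_\nu\hat u_\nu$, which gives the three limits. In case (a), Lemma A.2 shows that
$$
\Pr(|V_\nu|>x)\ge\exp\{-Cx^{(k+1)/(k-\nu)}\}
$$
for large $x$. The power of $x$ is less than two, so these tails are heavier than any normal tails.

For $k=1$, (d) follows from (b). For $k=2,3$ we have $m=1$, and by concavity $V_0$ has the sign of $\Lambda'(0)=s_0$. The numbers $\xi_i^{-k}$ form a Poisson process whose mean number of points above $x$ is proportional to $x^{-(k+1)/k}$. Their compensated sum $s_0$ is therefore a centered, spectrally positive stable variable of index $(k+1)/k$. Such a variable has a continuous law, and it is negative with probability equal to the reciprocal of its index (Zolotarev (1986)). This completes the proof.

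The argument for (d) is the one used for mixtures by Battey, McCullagh and Xiang (2024). In particular, at a double zero the MLPLE converges at the rate $n^{-2/3}$ and is negative with limiting probability $2/3$, for every $p\ge2$ and every kernel and bandwidth allowed above.

For comparison, the linear estimator is the polynomial $\tilde P$ that solves
$$
\int K_b(s-t)\mathbf g(s-t)J(s)\Big\{\frac{dN(s)}{Y(s)}-\tilde P(s)\,ds\Big\}=\mathbf 0 .
$$
At $t=z$, the stochastic error of $\tilde P^{(\nu)}(z)$ is of order $(b^{k-1-2\nu}/n)^{1/2}$ for every $\nu$. With the same bandwidth, the MLPLE gains the factor $B^{(k-1)/2-\nu}$ in case (a), and $(\log B)^{1/2}$ in case (b).

In case (c) the rates agree but the constants differ. For $k=2m$, we have $(\mathbf A_e)_{ij}=\int x^{(i-m)+(j-m)}\kappa^e\,dx$, and $\boldsymbol\mu$ shifts in the same way. These are the kernel moments that Theorem 4.2 of Chen (2011) assigns to a fit of degree $p-m$. As an example, take an interior zero, $k=p=2$, $\nu=1$, and the Epanechnikov kernel. The asymptotic bias and variance are as follows.

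| | Bias, in units of $b^2\alpha'''(z)/6$ | Variance, in units of $a/\{nby(z)\}$ |
|---|---|---|
| MLPLE | $1/5$ | $3/5$ |
| Linear estimator | $3/7$ | $5/7$ |

### 4.3. Validity of the sandwich estimator

We now let $t$ move and ask when the usual confidence intervals are asymptotically correct. Put
$$
\zeta_n=\frac r{\epsilon_m}=\begin{cases}(rb)^{1/2},&k\text{ even},\\ r(\log B)^{1/2},&k\text{ odd}.\end{cases}
$$

**Theorem 4.3 (Region of normality).** *Assume C1–C5 with $\beta=0$, and let $0\le\nu\le p$. The following statements are equivalent.*

*(i) $Z_\nu\xrightarrow{d}\mathcal N(0,1)$.*

*(ii) Either $2\nu+1\ge k$, or $|t-z|/\zeta_n\to\infty$.*

*(iii) $\rho_\nu\xrightarrow{P}0$.*

*If $t=z$ and $2\nu+1<k$, then $Z_\nu\xrightarrow{d}Z_\nu^*=V_\nu/\{(\boldsymbol\Gamma^{-1})_{\nu\nu}\}^{1/2}$. The law of $Z_\nu^*$ depends only on $k$, $\nu$ and $\mathbb D$, and $\Pr(|Z_\nu^*|>x)\ge e^{-Cx}$ for all large $x$.*

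The last assertion means that normal-theory intervals at the zero undercover at all sufficiently high confidence levels. For even $k$, the region $|t-z|\le\zeta_n$ contains a number of events of order $B^{(k+1)/2}$, the square root of the number in the window. Normality can thus fail although the number of events between $t$ and $z$ tends to infinity.

The statistic in (iii) can be computed without knowing $z$ or $k$. It plays the role that the largest summand plays for self-normalized sums (Giné, Götze and Mason (1997)).

**Proof of Theorem 4.3.** Let $d=(t-z)/r$. Define $\mathbf c_n\ne\mathbf 0$ by $c_{nj}=\epsilon_jd^{\,j-\nu}j!/(j-\nu)!$ for $j\ge\nu$, and $c_{nj}=0$ for $j<\nu$, with $0^0=1$. Then
$$
\hat\alpha^{(\nu)}(t)-Q^{(\nu)}(t)=ar^{k-\nu}\mathbf c_n^\top\hat{\mathbf u},\qquad \hat\sigma_\nu=ar^{k-\nu}(\mathbf c_n^\top\hat{\boldsymbol\Omega}\mathbf c_n)^{1/2}.
$$
Taylor's formula gives $|\alpha^{(\nu)}(t)-Q^{(\nu)}(t)|\le Cb|t-z|^{p-\nu}$, while
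$$
ar^{k-\nu}|c_{np}|\ge\Big\{\frac{a}{ny(z)b^{2p+1-k}}\Big\}^{1/2}|t-z|^{p-\nu}.
$$
Since $\beta=0$, the Taylor remainder is $o(ar^{k-\nu}\|\mathbf c_n\|)$.

Take a subsequence along which $\mathbf c_n/\|\mathbf c_n\|\to\mathbf c=(\mathbf c';\mathbf c'')$, where $\mathbf c'\in\mathbb R^m$. Along it,
$$
Z_\nu\xrightarrow{d}\frac{\mathbf c^\top\mathbf U}{(\mathbf c^\top\boldsymbol\Omega\mathbf c)^{1/2}},\qquad
\rho_\nu\xrightarrow{d}\frac{\max_i\{\mathbf c'^\top\boldsymbol\Gamma^{-1}\mathbf h(\xi_i)/P_{\mathbf V}(\xi_i)\}^2}{\mathbf c^\top\boldsymbol\Omega\mathbf c}. \tag{4.11}
$$
The first limit follows from Theorem 4.1. The second follows from Step 4 of its proof. Indeed, after division by $ar^{k-\nu}\|\mathbf c_n\|$, the $\Delta_i$ of the near events converge uniformly to the terms in braces, and those of the far events tend uniformly to zero by (4.6).

If $\mathbf c'=\mathbf 0$, the limits in (4.11) are $\mathcal N(0,1)$ and $0$, because $\boldsymbol\mu=\mathbf 0$. Suppose that $\mathbf c'\ne\mathbf 0$. The second limit is then almost surely positive, since the squares in its numerator add up to $\mathbf c'^\top\boldsymbol\Gamma^{-1}\mathbf c'$.

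To treat the first limit, let $j$ be the smallest index with $c'_j\ne0$. Intersect the event of Lemma A.2 with the independent event $|\mathbf c''^\top\mathbf A_1^{-1}\mathbf G|\le1$. This shows that, for large $R$, the first limit exceeds $R^{k-j}/C$ in modulus with probability at least $\exp(-CR^{k+1})$. As $k+1<2(k-j)$, it is not normal.

Hence each of (i) and (iii) holds if and only if $\mathbf c'=\mathbf 0$ for every subsequential limit. It remains to identify this condition with (ii). If $\nu\ge m$, the singular components of $\mathbf c_n$ vanish and both conditions hold.

Let $\nu<m$, and note that $|t-z|/\zeta_n=\epsilon_m|d|$. If $\epsilon_m|d|\to\infty$, then $|d|\to\infty$, and the singular components are $O(|d|^{m-1-\nu})=o(|c_{nm}|)$. Otherwise $\epsilon_m|d|$ is bounded along a subsequence. Along it, $\epsilon_j|d|^{j-m+1}$ is bounded for every $j\ge m$, because $\epsilon_j\le C\epsilon_m^{\,j-m+1}$. Thus $|c_{nj}|\le C|c_{n,m-1}|$ for all $j\ge m$, and every limit along this subsequence has $\mathbf c'\ne\mathbf 0$. The equivalence follows.

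Finally, if $t=z$ and $\nu<m$, then $\mathbf c$ is the $\nu$th unit vector and the limit of $Z_\nu$ is $Z_\nu^*$. By Lemma A.2, $|Z_\nu^*|\ge R^{k+1}/C$ with probability at least $\exp(-CR^{k+1})$. This completes the proof.

## 5. Efficiency at a Simple Boundary Zero

The limit in Corollary 4.2(b) does not involve the kernel, and the bandwidth enters the normalization only through its logarithm. We now show that, for a simple zero in the Poisson model, the resulting constant cannot be improved.

Let $p\ge1$, and let $\alpha\in C^{p+1}[0,1]$ be nonnegative with $\alpha(0)=0$ and $\alpha'(0)=a>0$. Put
$$
\sigma_n^2=\frac{2(p+1)}{p}\,\frac{a}{n\log n}.
$$
For $H>0$, let $\mathcal G_n(H)$ consist of the nonnegative $\gamma\in C^{p+1}[0,1]$ such that
$$
\gamma(0)\le H\sigma_n,\qquad \max_{0\le j\le p+1}\ \sup_s|\gamma^{(j)}(s)-\alpha^{(j)}(s)|\le(\log n)^{-1/4}.
$$
We write $E_\gamma$ for expectation when $Y\equiv n$ and $N$ is a Poisson process with intensity $n\gamma$.

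**Theorem 5.1 (Local asymptotic minimaxity).** *Let $\hat\alpha(0)$ be the MLPLE of degree $p$, with a kernel satisfying C4 and $b=b_0n^{-1/(2p+2)}$ for some $b_0>0$. Let $\mathcal L$ be bounded, continuous and nondecreasing on $[0,\infty)$, and let $Z$ be standard normal. Then, for every $H$,*
$$
\lim_{n\to\infty}\sup_{\gamma\in\mathcal G_n(H)}E_\gamma\,\mathcal L\Big(\frac{|\hat\alpha(0)-\gamma(0)|}{\sigma_n}\Big)=E\mathcal L(|Z|). \tag{5.1}
$$
*Every sequence of estimators $\tilde\alpha_n$ satisfies*
$$
\lim_{H\to\infty}\liminf_{n\to\infty}\sup_{\gamma\in\mathcal G_n(H)}E_\gamma\,\mathcal L\Big(\frac{|\tilde\alpha_n-\gamma(0)|}{\sigma_n}\Big)\ge E\mathcal L(|Z|). \tag{5.2}
$$

For the local linear MLPLE the asymptotic variance is $4\alpha'(0)/(n\log n)$. The linear estimator of Section 4.2 has a variance of order $1/n$ here, whatever the bandwidth.

**Proof of Theorem 5.1.** Conditions C1–C5 hold with $z=t=0$ and $k=1$. Since $\log B\sim p\log n/(2p+2)$, we have $ar\epsilon_0\sim\sigma_n$.

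Let $\alpha_n\to\alpha$ in $C^{p+1}[0,1]$ with $\alpha_n(0)=0$. For large $n$, $\alpha_n$ is positive on $(0,2b]$, and (4.2) holds for $\alpha_n$ and its Taylor polynomial. The proof of Theorem 4.1 therefore applies when the intensity on $[0,2b]$ is $n\alpha_n$. In Step 4 of that proof, both $\hat u_0$ and the component $s_{n0}$ of $\mathbf s_n$ converge to $G_0$. Hence, under $\alpha_n$,
$$
\hat\alpha(0)/\sigma_n=s_{n0}+o_P(1),\qquad s_{n0}\xrightarrow{d}\mathcal N(0,1). \tag{5.3}
$$

Let $\chi\ge0$ be a bounded function on $[0,\infty)$ that equals one near $0$ and vanishes beyond $1$. Let $\theta_n\ge0$ tend to a finite $\theta$. With $f_n(\xi)=\epsilon_0\chi(\xi/B)/\lambda_n(\xi)$, the log-likelihood ratio of $\alpha_n+\theta_nar\epsilon_0\chi(\cdot/b)$ to $\alpha_n$ is
$$
\sum_i\log\{1+\theta_nf_n(\xi_{ni})\}-\theta_n\int f_n\lambda_n\,d\xi. \tag{5.4}
$$
We have $\max_if_n(\xi_{ni})\le C\epsilon_0/\xi_{n1}\xrightarrow{P}0$. For each of $f_n$ and $w_n\phi_{n0}$, the range $\xi\le1$ contributes $o_P(1)$ to the compensated sum and to the sum of squares. On the remaining range,
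$$
\int_1^{2B}(f_n-w_n\phi_{n0})^2\lambda_n\,d\xi\le\frac C{\log B}\int_1^{2B}\{\chi(\xi/B)-\kappa(\xi/B)\}^2\,\frac{d\xi}\xi+o(1)\to0,
$$
because $\chi-\kappa$ is bounded and tends to zero at the origin. It follows that $\int f_n(d\Pi_n-\lambda_nd\xi)=s_{n0}+o_P(1)$. By (4.10) at $\mathbf u=\mathbf 0$ with $e=2$, it also follows that $\sum_if_n(\xi_{ni})^2\xrightarrow{P}1$. Expanding the logarithm, we find that (5.4) equals
$$
\theta s_{n0}-\tfrac12\theta^2+o_P(1). \tag{5.5}
$$

To prove (5.1), take any $\gamma_n\in\mathcal G_n(H)$, and pass to a subsequence along which $\theta_n=\gamma_n(0)/(ar\epsilon_0)\to\theta$. Apply the above with $\alpha_n=\gamma_n-\gamma_n(0)$ and $\chi=1_{[0,1]}$. The perturbed intensity equals $\gamma_n$ on $[0,b]$, and the estimator uses only the events in that interval. By (5.3), (5.5) and Le Cam's third lemma, $\hat\alpha(0)/\sigma_n\xrightarrow{d}\mathcal N(\theta,1)$ under $\gamma_n$. Since the sequence $\gamma_n$ was arbitrary, (5.1) follows.

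To prove (5.2), take $\alpha_n=\alpha$ and a smooth $\chi$. As $\sigma_nb^{-p-1}=O\{(\log n)^{-1/2}\}$, the functions $\alpha+\theta\sigma_n\chi(\cdot/b)$, $0\le\theta\le H$, belong to $\mathcal G_n(H)$ for large $n$. By (5.5), these submodels converge to the experiment $\{\mathcal N(\theta,1):0\le\theta\le H\}$.

By the Hájek–Le Cam asymptotic minimax theorem (Le Cam (1986); van der Vaart (1998, Chapters 8 and 9)), the lower limit in (5.2) is at least the minimax risk of the normal experiment over any finite subset of $[0,H]$. The supremum of these minimax risks over all finite subsets of $\mathbb R$ is $E\mathcal L(|Z|)$. Every finite subset can be translated into $[0,H]$ for large $H$, which completes the proof.

## 6. Conclusion and Discussion

The asymptotic equivalence of the MLPLE and the linear local polynomial estimator depends on the positivity of the intensity. At a zero of order $k\le p$, the likelihood fit works on several scales at once. It takes the low-order coefficients from the events within a distance of order $r$, and the high-order coefficients from the whole window. The critical coefficient, when there is one, draws on all the scales in between. The zero need not be located for this to happen.

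The cost of the faster rates is the failure of normal-theory intervals for the derivatives with $2\nu+1<k$, within a distance of order $\zeta_n$ of the zero. The statistic $\rho_\nu$ is obtained in computing the sandwich estimator and can be reported alongside it as a warning. At the zero itself, the limit of the studentized estimator is free of $a$, $y$, $K$, $b$ and $p$, so its quantiles could be tabulated.

We have not treated zeros of order $k>p$. There the Taylor polynomial vanishes identically, and the two requirements of C3 are incompatible. Our results are asymptotic and use deterministic bandwidths. In the critical case the scales separate only logarithmically, so the approach to the limit may be slow. Efficiency has been proved only for a simple zero in the Poisson model; whether $\mathbf V$ can be improved upon when $k\ge2$ is left open.

## Appendix

### A. The Poisson maximization problem

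We assume $k\ge2$ and use the notation of Section 3.

**Lemma A.1 (Existence and uniqueness).** *Almost surely, $\sum_i\|\boldsymbol\phi(\xi_i)\|^2<\infty$, the limit $\mathbf s_0$ exists, and $\mathcal O=\{\Lambda>-\infty\}$ is open. The function $\Lambda$ has a unique maximizer, which is the only solution of (3.2) in $\mathcal O$. The matrix $\boldsymbol\Gamma$ is finite and positive definite.*

**Proof.** For $|\xi|\ge1$ we have $\|\boldsymbol\phi(\xi)\|^2\xi^k\le C\xi^{-2}$. This gives the first assertion. It also shows that the compensated sum over $1<|\xi_i|\le L$ is an $L^2$-bounded martingale in $L$, so $\mathbf s_0$ exists.

On a bounded set of $\mathbf v$, all but finitely many terms of the series in (3.1) are smooth, and their sum converges uniformly together with its first two derivatives. Hence $\Lambda$ is continuous as a map into $[-\infty,\infty)$, and it is finite exactly on the open convex set $\mathcal O$, which contains $\mathbf 0$. On $\mathcal O$ its gradient is the left side of (3.2), and its Hessian is $-\sum_i\mathbf h(\xi_i)^{\otimes2}/P_{\mathbf v}(\xi_i)^2$. The Hessian is negative definite, since there are infinitely many distinct points.

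It remains to show that the closed convex set $\{\Lambda\ge0\}$ is bounded. If it were not, it would contain a ray $\{c\mathbf v:c\ge0\}$ with $\mathbf v\ne\mathbf 0$. Then $\mathbf v^\top\boldsymbol\phi(\xi_i)\ge0$ for all $i$, and by monotone convergence
$$
\frac{\Lambda(c\mathbf v)}c\to\mathbf v^\top\mathbf s_0-\sum_i\frac{\mathbf v^\top\mathbf h(\xi_i)}{\xi_i^k}\qquad(c\to\infty).
$$
The nonzero polynomial $\mathbf v^\top\mathbf h$ is bounded away from zero at infinity. Moreover $\sum_i\xi_i^{-k}=\infty$ almost surely, because $\int\min(1,\xi^{-k})\xi^kd\xi=\infty$. The limit is therefore $-\infty$, a contradiction.

**Lemma A.2 (Tails).** *Let $\mathbf c\in\mathbb R^m$ be nonzero, and let $j$ be the smallest index with $c_j\ne0$. There is a constant $C$ such that, for all large $R$, the inequalities*
$$
|\mathbf c^\top\mathbf V|\ge R^{k-j}/C,\qquad \mathbf c^\top\boldsymbol\Gamma^{-1}\mathbf c\le CR^{-2(j+1)}
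$$
*hold together with probability at least $\exp(-CR^{k+1})$.*

**Proof.** We construct an event on which a long interval contains only $m$ points and the fitted polynomial nearly vanishes at each of them.

Put $M=R^{k+1}$ and $x_i=\xi_i/R$, so that the $x_i$ have intensity $Mx^k$. Choose $\mathbf v_0$ so that $P_{\mathbf v_0}$ vanishes at $1,\dots,m$. By Descartes' rule of signs, no component of $\mathbf v_0$ is zero. Fix $D>m+1$ so large that $|P_{\mathbf v}(x)/x^k-1|\le1/2$ whenever $|x|\ge D$ and $\|\mathbf v-\mathbf v_0\|\le1$. For such $\mathbf v$, let
$$
\mathbf F_M(\mathbf v)=\lim_{L\to\infty}\Big\{\int_{|x|\le L}\mathbf h\,dx-\frac1M\sum_{D<|x_i|\le L}\frac{\mathbf h(x_i)}{P_{\mathbf v}(x_i)}\Big\}.
$$
Rescaling (3.2) and using Lemma A.1, we see that $\mathbf V=(R^{k-\nu}v_\nu)_{\nu<m}$ as soon as $P_{\mathbf v}$ is positive at all the $x_i$ and
$$
\frac1M\sum_{|x_i|\le D}\frac{\mathbf h(x_i)}{P_{\mathbf v}(x_i)}=\mathbf F_M(\mathbf v). \tag{A.1}
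$$

*The points with $|x|>D$.* Suppose for the moment that they have intensity $Mx^k\{1+f(x)\}$, where $|f|\le1/2$ and $f$ has compact support in $(D,\infty)$. Then $\mathbf F_M(\mathbf v)$ has covariance of order $1/M$ and mean
$$
\mathbf F(\mathbf v)=\int_{|x|\le D}\mathbf h\,dx+\int_{|x|>D}\mathbf h\,\Big\{1-\frac{x^k(1+f)}{P_{\mathbf v}}\Big\}dx .
$$
The Lipschitz constant of $\mathbf F_M$ is at most $CM^{-1}\sum_{|x_i|>D}\|\boldsymbol\phi(x_i)\|^2$, which has bounded mean. So $\mathbf F$ is Lipschitz, and $\mathbf F_M\to\mathbf F$ in probability, uniformly on $\|\mathbf v-\mathbf v_0\|\le1$.

We choose $f$, independently of $M$, so that
$$
\mathbf F(\mathbf v_0)=\mathbf h(1)+\dots+\mathbf h(m). \tag{A.2}
$$
This amounts to prescribing the vector $\boldsymbol\omega=\int\mathbf hfx^k/P_{\mathbf v_0}\,dx$. Take bounded functions $f_0,\dots,f_{m-1}$ supported by $[1,2]$ with $\int x^if_\nu\,dx=1\{i=\nu\}$ for $i,\nu<m$, and set
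$$
f(x)=\frac{P_{\mathbf v_0}(x)}{x^k}\sum_{\nu<m}\omega_\nu S^{-\nu-1}f_\nu(x/S).
$$
For a large fixed $S>D$, this function has all the required properties.

Fix a small $\varepsilon>0$, and let $E_1$ be the event that $\|\mathbf F_M-\mathbf F\|\le\varepsilon$ on $\|\mathbf v-\mathbf v_0\|\le1$. Under the modified intensity, $E_1$ has probability at least $1/2$ for large $M$. The likelihood ratio of the modified to the original process has second moment $\exp(M\int f^2x^kdx)$. By the Cauchy–Schwarz inequality, $\Pr(E_1)\ge e^{-CM}$ under the original intensity.

*The points with $|x|\le D$.* Let $E_2$ be the event that there are exactly $m$ such points, with $x_i\in[i,i+\varepsilon]$ for $i=1,\dots,m$. This event is independent of $E_1$, and its probability is at least $(M\varepsilon)^m\exp(-2MD^{k+1})$. Hence $\Pr(E_1\cap E_2)\ge e^{-CM}$ for large $M$.

*Solution of (A.1) on $E_1\cap E_2$.* For $\boldsymbol\pi\in[1/2,3/2]^m$, define $\mathbf v(\boldsymbol\pi)$ by the interpolation conditions $P_{\mathbf v}(x_i)=1/(M\pi_i)$, $i=1,\dots,m$. Then $\|\mathbf v(\boldsymbol\pi)-\mathbf v_0\|\le C(\varepsilon+1/M)$, with $C$ independent of $\varepsilon$.

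Let $\mathbf H$ be the Vandermonde matrix with columns $\mathbf h(x_1),\dots,\mathbf h(x_m)$. By (A.2), the continuous map
$$
\boldsymbol\pi\mapsto\mathbf H^{-1}\mathbf F_M\{\mathbf v(\boldsymbol\pi)\}
$$
takes its values within $C(\varepsilon+1/M)$ of $(1,\dots,1)^\top$. For small $\varepsilon$ and large $M$ it maps the cube into itself, so by Brouwer's theorem it has a fixed point $\boldsymbol\pi$. The vector $\mathbf v=\mathbf v(\boldsymbol\pi)$ satisfies (A.1), and $P_{\mathbf v}$ is positive at every point of the process.

Thus $V_\nu=R^{k-\nu}v_\nu$, where each $|v_\nu|$ is bounded away from zero and infinity. For large $R$ the term of index $j$ dominates $\mathbf c^\top\mathbf V$, which gives the first inequality.

For the second, let $\mathbf D_R=\operatorname{diag}(1,R,\dots,R^{m-1})$. For $i\le m$ we have $\mathbf h(\xi_i)=\mathbf D_R\mathbf h(x_i)$ and $P_{\mathbf V}(\xi_i)=1/(R\pi_i)$. Keeping only these $m$ terms of $\boldsymbol\Gamma$, we obtain
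$$
\boldsymbol\Gamma\ \ge\ \tfrac14R^2\,\mathbf D_R\mathbf H\mathbf H^\top\mathbf D_R\ \ge\ C^{-1}R^2\mathbf D_R^2
$$
in the order of positive semidefinite matrices. Inverting gives $\mathbf c^\top\boldsymbol\Gamma^{-1}\mathbf c\le CR^{-2(j+1)}$, which completes the proof.
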